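# The exact complexity of total ill-posedness in countable linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear semi-infinite programming problem is totally ill-posed when it lies on the boundary of both the consistent and the solvable problems. Hantoute and López characterized this property through approximate solutions, almost active constraints and a recession cone. We determine how far the quantifier structure of such a characterization can be reduced.

For an arbitrary index set, we eliminate the recession cone. For a countably infinite index set this leaves three alternating quantifiers over conditions on finite subsystems, and with two or more variables all three are necessary. The totally ill-posed problems then form a complete $F_{\sigma\delta}$ set for the pointwise convergence of the coefficients, and recognizing them from finite subsystems takes exactly three nested limits. Two limits suffice with one variable or with bounded right-hand sides. We also show that one of the known sufficient conditions can be far more complex than the property it certifies: for countably infinite systems, it defines a Borel set if and only if there are at most two variables.

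**Key words.** Linear semi-infinite programming, total ill-posedness, finite subsystems, Borel hierarchy, nested limits.

**Mathematics Subject Classification (2020):** 90C34, 90C31, 03E15, 03D35

## 1 Introduction

We study the problems

$$\pi:\quad \operatorname{Inf}\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a_t,x\rangle\le b_t,\ t\in T, \tag{1}$$

in the variable $x\in\mathbb R^n$, and write $s_t:=(a_t,b_t)$. For a fixed non-empty index set $T$ they form a space $\Pi$, in which perturbations are measured, using Euclidean norms, by

$$\delta(\pi',\pi):=\max\Big\{\|c'-c\|,\ \sup_{t\in T}\|s'_t-s_t\|\Big\}.$$

The consistent, inconsistent and solvable problems form the sets $\Pi_c$, $\Pi_i$ and $\Pi_s$. Closures and boundaries in $\Pi$ always refer to $\delta$. We put

$$\Pi_{ti}:=(\operatorname{bd}\Pi_c)\cap(\operatorname{bd}\Pi_s),\qquad \Gamma:=\operatorname{cl}(\Pi_c\cap\operatorname{bd}\Pi_c).$$

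The members of $\Pi_{ti}$ are the *totally ill-posed* problems.

Many stability properties of (1) can be read from the position of the origin relative to a convex hull of the data [2], [3], [8]. In [3], Cánovas, López, Parra and Toledo reduced total ill-posedness to tests of this kind together with the condition $\pi\in\Gamma$. In [4] they gave sufficient conditions for the latter. Hantoute and López [9, Proposition 4] then proved that a problem $\pi\in\Pi_i\cap\operatorname{bd}\Pi_c$ belongs to $\Gamma$ if and only if for every $\varepsilon>0$ some $x$ satisfies

$$\begin{gathered}\langle s_t,(x,-1)\rangle\le\varepsilon\|(x,-1)\|\quad\text{for all }t\in T,\\ 0_{n+1}\in\operatorname{co}\{s_t:|\langle s_t,(x,-1)\rangle|\le\varepsilon\|(x,-1)\|\}+(\operatorname{cl}C)_\infty\cap\{(x,-1)\}^\perp+\varepsilon\mathbb B.\end{gathered}\tag{2}$$

Here $(\operatorname{cl}C)_\infty$ is the recession cone of the closed convex hull of the $s_t$, and $\mathbb B$ is the closed unit ball. They also gave further sufficient conditions, intended to be easier to check than (2).

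Condition (2) is much more involved than a test on the position of the origin. We ask whether it could be replaced by a combination of such tests, or by a long enough list of sufficient conditions like those in [4]. For countably infinite $T$ and $n\ge2$ the answer is negative, and we find the exact limit of simplification. Read literally, (2) has four alternating blocks of quantifiers, because membership in the recession cone is itself a statement of the form $\forall\exists$. We show that the form $\forall\exists\forall$ can be attained, while the form $\exists\forall\exists$, and hence every shorter one, is impossible. The lower bound allows arbitrary conditions on finite subsystems. To our knowledge, no lower bound on characterizations of $\Pi_{ti}$ was previously available.

Two ideas come from other contexts. Weights on non-active data are used to avoid normal cones in the subdifferential calculus of suprema [5], [7], and our elimination of the recession cone is in that spirit. Counting nested limits is the basis of the solvability complexity index [1]; lower bounds for it are derived from the Borel hierarchy, for spectral problems, in [6].

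The paper is organized as follows. Section 2 collects notation and known results. Section 3 gives the characterization without recession directions (Proposition 4) and the resulting upper bound. Section 4 contains the main result, the matching lower bound (Proposition 5). It also shows that neither one variable nor bounded right-hand sides suffice for that bound, and it treats polynomial data. Section 5 deals with the sufficient conditions of [4] and [9].

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $[\alpha]_+=\max\{\alpha,0\}$. The symbols $\operatorname{co}$ and $\overline{\operatorname{co}}$ stand for the convex and the closed convex hull. For $F\subset T$, $\Delta(F)$ is the set of non-negative weights $(\lambda_t)$ with sum one and finite support contained in $F$. With $\pi$ we associate the sets

$$A:=\operatorname{co}\{a_t:t\in T\},\qquad C:=\operatorname{co}\{s_t:t\in T\},\qquad H:=C+\mathbb R_+(0_n,1),$$

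$$Z^+:=\operatorname{co}\{-a_t,\ t\in T;\ c\},\qquad A^\circ:=\{z:\langle a_t,z\rangle\le0\text{ for all }t\in T\},$$

and the functions

$$r_t(x):=b_t-\langle a_t,x\rangle,\qquad g(x):=\sup_{t\in T}\,(-r_t(x)),\qquad \nu(x):=\|(x,-1)\|.$$

We call $r_t(x)$ the *slack* of the constraint $t$, and put $\operatorname{dom}g:=\{x:g(x)<+\infty\}$. Objects attached to a perturbed problem carry its superscript.

The next two propositions are known. The statements in the first one are all recorded in [9, Propositions 1 and 2].

**Proposition 1** *Let $\pi\in\Pi$.*

(i) [8] *If $\pi\in\Pi_c$, then $\pi\in\operatorname{bd}\Pi_c$ if and only if $0_{n+1}\in\operatorname{cl}C$.*

(ii) [2], [9] *$\pi\in\operatorname{bd}\Pi_c$ if and only if $\operatorname{dom}g\neq\emptyset$ and $0_{n+1}\in\operatorname{bd}H$.*

(iii) [3] *If $\pi\in\Pi_i\cap\operatorname{bd}\Pi_c$, then $0_n\in\operatorname{bd}A$.*

(iv) [3] *$\pi\in\Pi_{ti}$ if and only if either $\pi\in\Gamma$, or $\pi\in\operatorname{bd}\Pi_c$ and $0_n\in\operatorname{bd}Z^+$.*

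**Proposition 2** *For $\pi\in\Pi_i\cap\operatorname{bd}\Pi_c$, each of the following conditions implies $\pi\in\Gamma$.*

(S1) [4], [9, Corollary 4] *$0_{n+1}\in\overline{\operatorname{co}}\{s_t:\|s_t\|\le M\}$ for some $M>0$.*

(S2) [9, Proposition 7] *There are $M>0$ and $z\in A^\circ\setminus\{0_n\}$ with $g(z)\le M$ and $0_{n+1}\in\overline{\operatorname{co}}\{s_t:b_t\le M\}$.*

(S3) [9, Proposition 6] *There is $z\in A^\circ\setminus\{0_n\}$ such that*

$$0_{n+1}\in\overline{\operatorname{co}}\{s_t:|\langle a_t,z\rangle|\le\eta\}\quad\text{for all }\eta>0. \tag{3}$$

By [9, Lemma 2] and Proposition 1(iii), (S3) is equivalent to the hypothesis of [9, Proposition 6] as it is formulated there.

In the rest of this section $T$ is countably infinite, and $T_1\subset T_2\subset\cdots$ are non-empty finite sets with union $T$.

A *finite test* is a function $\Phi:\Pi\to\mathbb R$ with the following property: for each $\pi$ there is a finite $F\subset T$ such that $\Phi(\pi')=\Phi(\pi)$ whenever $c'=c$ and $s'_t=s_t$ for all $t\in F$. Thus the constraints to be read may be chosen adaptively, and no continuity or computability is required.

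A set is *finitely determined* if its indicator function is a finite test. These sets form a Boolean algebra. A set is *of type* $\forall\exists\forall$ if it equals

$$\bigcap_{k\in\mathbb N}\ \bigcup_{M\in\mathbb N}\ \bigcap_{N\in\mathbb N}E_{k,M,N} \tag{4}$$

for some finitely determined sets $E_{k,M,N}$. The other types are defined in the same way. The sets of type $\exists\forall\exists$ are stable under countable unions and finite intersections. They include all finite Boolean combinations of sets of type $\forall\exists$.

A set $X$ is *decided by $h$ limits* on $\Pi'\subset\Pi$ if there are finite tests $\Phi_{m_1,\dots,m_h}$ such that

$$\mathbf 1_X(\pi)=\lim_{m_1\to\infty}\cdots\lim_{m_h\to\infty}\Phi_{m_1,\dots,m_h}(\pi)\quad\text{for all }\pi\in\Pi'.$$

When $\Pi'$ is not mentioned, it is $\Pi$.

**Lemma 1** (i) *A set of type $\forall\exists\forall$ is decided by three limits. A finite Boolean combination of sets of type $\forall\exists$ is decided by two limits.*

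(ii) *A set decided by two limits on $\Pi'$ agrees on $\Pi'$ with a set of type $\exists\forall\exists$.*

**Proof.** (i) For the set (4), use the indicators of $\bigcap_{k\le m_1}\bigcup_{M\le m_2}\bigcap_{N\le m_3}E_{k,M,N}$. The type $\forall\exists$ is handled in the same way. Boolean operations are polynomials in the indicators, so they commute with limits.

(ii) Take $\bigcup_M\bigcap_{m_1\ge M,\,N\in\mathbb N}\bigcup_{m_2\ge N}\{\Phi_{m_1,m_2}>1/2\}$. ■

The terms $F_\sigma$, $G_\delta$, $F_{\sigma\delta}$, Borel and analytic will refer to the product topology $\tau$ of $\Pi=\mathbb R^n\times(\mathbb R^{n+1})^T$, which is Polish. A $\tau$-open set is a countable union of finitely determined sets. Hence $G_\delta$ sets are of type $\forall\exists$, and $F_{\sigma\delta}$ sets are of type $\forall\exists\forall$.

**Lemma 2** *Each of the conditions $\pi\in\Pi_c$, $\pi\in\operatorname{bd}\Pi_c$, $0_{n+1}\in\operatorname{cl}C$ and $0_n\in\operatorname{bd}Z^+$ defines a finite Boolean combination of $G_\delta$ sets.*

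**Proof.** Let $D$ be one of $C,H,Z^+$, and let $D_N$ be the corresponding set for the subsystem indexed by $T_N$. The first equivalence below is immediate, and the others follow by compactness.

- $0\in\operatorname{cl}D$ if and only if for every $k$ there is $N$ with $\operatorname{dist}(0,D_N)<1/k$.
- $0\notin\operatorname{int}D$ if and only if for every $N$ some unit vector has non-positive scalar product with all points of $D_N$.
- $\pi\in\Pi_c$ if and only if there is $M$ such that, for every $N$, some $x\in M\mathbb B$ has $r_t(x)\ge0$ for all $t\in T_N$. Replacing the last inequality by $r_t(x)\ge-M$ characterizes $\operatorname{dom}g\ne\emptyset$.

These describe, respectively, $G_\delta$, $\tau$-closed and $F_\sigma$ sets. Proposition 1(ii) completes the proof. ■

A set is *complete* in a class, such as the $F_{\sigma\delta}$ or the analytic sets, if it belongs to the class and every member of the class in a zero-dimensional Polish space is a continuous preimage of it. A *tree* is a set of finite sequences in $\mathbb N$ that contains all initial segments of its members.

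**Proposition 3** (i) [11, Section 23.A] *The set*

$$P:=\{\xi\in\{0,1\}^{\mathbb N\times\mathbb N}:\text{ for infinitely many }k,\ \xi(k,l)=0\text{ for all }l\}$$

*is a complete $F_{\sigma\delta}$ set. In particular it is not a countable union of $G_\delta$ sets.*

(ii) [11, Theorem 27.1] *The trees with an infinite branch form a complete analytic, hence non-Borel, subset of the space of trees.*

(iii) [11, Theorem 18.18] *If a Borel subset of a product of two Polish spaces has compact sections over the first factor, then its projection on that factor is Borel.*

Finally, consider a family $(\pi_\xi)$ parametrized by a closed subset of $\{0,1\}^I$, with $I$ countable. We call it *admissible* if $c$ is constant and each $s_t$ is an integer vector depending on finitely many entries of $\xi$. The map $\xi\mapsto\pi_\xi$ is then $\tau$-continuous, and the preimage of every finitely determined set is open and closed.

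## 3 Characterization without recession directions

In (2), constraints with a large slack are excluded from the convex hull, and their influence is restored by the recession cone. We admit them instead, and penalize their excess slack.

Given $\varepsilon>0$, call $(x,\lambda)\in\mathbb R^n\times\Delta(T)$ an *$\varepsilon$-certificate* for $\pi$ if

$$g(x)\le\varepsilon\nu(x), \tag{5}$$

$$\Big\|\sum_{t}\lambda_ts_t\Big\|\le\varepsilon, \tag{6}$$

$$\sum_t\lambda_t\,[r_t(x)-\varepsilon\nu(x)]_+\le\varepsilon. \tag{7}$$

These conditions become weaker as $\varepsilon$ increases.

**Proposition 4** *Let $T$ be arbitrary and $\pi\in\Pi$. Then $\pi\in\Gamma$ if and only if $\pi$ has an $\varepsilon$-certificate for every $\varepsilon>0$.*

**Proof.** Let $\pi\in\Gamma$ and $\varepsilon>0$. Choose $\pi'\in\Pi_c\cap\operatorname{bd}\Pi_c$ with $\delta(\pi',\pi)\le\varepsilon/2$. Let $x$ be feasible for $\pi'$, and put $\nu:=\nu(x)\ge1$. For all $t$ we have $r'_t(x)\ge0$ and $|r_t(x)-r'_t(x)|\le\varepsilon\nu/2$. This gives (5), as well as

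$$[r_t(x)-\varepsilon\nu]_+\le r'_t(x).$$

By Proposition 1(i), some $\lambda\in\Delta(T)$ satisfies $\|\sum_t\lambda_ts'_t\|\le\varepsilon/(2\nu)$. Then (6) holds, and (7) follows from

$$\sum_t\lambda_tr'_t(x)=-\Big\langle\sum_t\lambda_ts'_t,(x,-1)\Big\rangle\le\frac\varepsilon2.$$

Conversely, let $(x,\lambda)$ be an $\varepsilon$-certificate and $\nu:=\nu(x)$. We perturb the constraints three times, keeping $c$ fixed. The first step adapts the perturbation used in [9], and the third is a standard proximal argument.

First, put $\alpha_t:=\min\{r_t(x)/\nu,\varepsilon\}$, which lies in $[-\varepsilon,\varepsilon]$ by (5), and set

$$s^1_t:=s_t+\alpha_t\frac{(x,-1)}{\nu}.$$

The new slack at $x$ is $r^1_t(x)=r_t(x)-\alpha_t\nu=[r_t(x)-\varepsilon\nu]_+$.

Second, put $p:=\sum_t\lambda_ts^1_t$ and $s^2_t:=s^1_t-p$. By (6), $\|p\|\le2\varepsilon$. By (7), $-\langle p,(x,-1)\rangle=\sum_t\lambda_tr_t^1(x)\le\varepsilon$. Since $r^1_t(x)\ge0$, it follows that $g^2(x)\le\varepsilon$. Moreover $g^2\ge0$ on $\mathbb R^n$, because $\sum_t\lambda_ts_t^2=0_{n+1}$.

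Third, put $\mu:=\varepsilon/\nu^2\le\varepsilon$. The function $g^2+\frac\mu2\|\cdot\|^2$ is proper, lower semicontinuous, convex and coercive, so it has a minimizer $y$. Comparison with $x$ gives

$$g^2(y)+\frac\mu2\|y\|^2\le\frac{3\varepsilon}2.$$

Hence $\beta:=g^2(y)+\mu\|y\|^2$ lies in $[0,3\varepsilon]$, and $\|\mu y\|^2\le3\varepsilon^2$. Set $s^3_t:=s^2_t+(\mu y,\beta)$. As $-\mu y$ is a subgradient of $g^2$ at $y$,

$$g^3(w)=g^2(w)+\mu\langle y,w\rangle-\beta\ \ge\ 0=g^3(y)\quad\text{for all }w\in\mathbb R^n.$$

Thus $\pi^3$ is consistent, and it becomes inconsistent if all its right-hand sides are lowered by any positive constant. So $\pi^3\in\Pi_c\cap\operatorname{bd}\Pi_c$, while

$$\delta(\pi^3,\pi)\le\varepsilon+2\varepsilon+\sqrt{12}\,\varepsilon<7\varepsilon.$$

Letting $\varepsilon\to0$ yields $\pi\in\Gamma$. ■

**Corollary 1** *If $T$ is countably infinite, then $\Gamma$ and $\Pi_{ti}$ are $F_{\sigma\delta}$ sets. In particular they are of type $\forall\exists\forall$ and are decided by three limits.*

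**Proof.** Let $E_{k,M,N}$ consist of the problems for which some $(x,\lambda)\in M\mathbb B\times\Delta(T_M)$ satisfies (6) and (7) with $\varepsilon=1/k$, together with

$$r_t(x)\ge-\nu(x)/k\quad\text{for all }t\in T_N.$$

This set is finitely determined. It is $\tau$-closed because $M\mathbb B\times\Delta(T_M)$ is compact. For the same reason, $\pi\in\bigcap_NE_{k,M,N}$ if and only if $\pi$ has a $1/k$-certificate in $M\mathbb B\times\Delta(T_M)$. By Proposition 4, $\Gamma$ is the set (4). The remaining claims follow from Proposition 1(iv) and Lemmas 2 and 1(i). ■

**Example 1** The system in [9, Example 1] has the coefficient vectors $(0,0,-1)$, $(-1,\alpha,0)$ and $(\alpha,1,0)$, $\alpha>0$. It is handled there with the recession direction $(1,0,0)$. For $0<\varepsilon\le1$, take $x=(0,-1/\varepsilon)$, which satisfies (5). Give the weights $m/(m+1)$ and $1/(m+1)$ to $(-1,1/m,0)$ and $(m,1,0)$. The left-hand sides of (6) and (7) are then at most $2/(m+1)$ and $2/(\varepsilon(m+1))$. Any $m\ge2/\varepsilon^2$ therefore gives an $\varepsilon$-certificate supported on two constraints.

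## 4 Lower bound for the total ill-posedness

We now show that Corollary 1 is optimal. In the construction, the vectors $a_t$ lie in a planar cone, one of whose edges has a slope $\theta$ that finite subsystems reveal only from below. A constraint of size $k!$ yields a certificate when it lies within about $1/k$ of that edge. A constraint read much later may increase the slope by $1/k!$ and invalidate that certificate.

Given $\xi\in\{0,1\}^{\mathbb N\times\mathbb N}$, put

$$W:=\{j:\xi(j,i)=1\text{ for some }i\},\qquad\theta:=\sum_{j\in W}\frac1{j!},$$

$$\theta_{k,l}:=\sum\Big\{\frac1{j!}:\ j<k\text{ and }\xi(j,i)=1\text{ for some }i\le l\Big\}.$$

Then $0\le\theta_{k,l}\le\theta<2$ and $\theta_{k,k}\to\theta$. The number $k!\,\theta_{k,l}$ is an integer depending on finitely many entries of $\xi$. Also, $\xi\in P$ if and only if $\mathbb N\setminus W$ is infinite.

Let $S_\xi\subset\mathbb Z^3$ be the set of coefficient vectors of the following system in $\mathbb R^2$, where $k,l\in\mathbb N$:

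$$-(l-1)\,x_2\le-1, \tag{8a}$$

$$k!\,(x_1+\theta_{k,l}\,x_2)\le-1, \tag{8b}$$

$$k!\,(x_1+\theta_{k,l}\,x_2)\le k\cdot k!. \tag{8c}$$

For use with polynomial data, we allow additional constraints with coefficient vectors in

$$J:=\{(a_1,a_2,b):\ a_1\ge0,\ a_2\le0,\ a_2\le b\le a_1-1\}.$$

**Lemma 3** *Let $n=2$, $c=(1,-1)$ and $S_\xi\subset\{s_t:t\in T\}\subset S_\xi\cup J$. Then*

$$\pi\in\Pi_i\cap\operatorname{bd}\Pi_c,\qquad0_{n+1}\in\operatorname{bd}C,\qquad0_n\in\operatorname{int}Z^+. \tag{9}$$

*Moreover, $\pi\in\Pi_{ti}$ if and only if $\xi\in P$.*

**Proof.** The constraint (8a) with $l=1$ reads $0\le-1$, so $\pi\in\Pi_i$. Put $z:=(-\theta,1)$. We have

$$g(\rho z)\le1\quad\text{for all }\rho\ge1. \tag{10}$$

Indeed, the constraints (8) have $\langle a_t,z\rangle\le0$ and $b_t\ge-1$, and a vector of $J$ satisfies $\rho(-\theta a_1+a_2)-b\le a_2-b\le0$. By (10), subtracting $z/(\rho\|z\|^2)$ from every $a_t$ makes $\rho z$ feasible. Letting $\rho\to\infty$ gives $\pi\in\operatorname{bd}\Pi_c$.

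Let $\lambda^{k,l}$ give the weight $1/(1+k\cdot k!)$ to the constraint (8c) with indices $k,l$, and the remaining weight to $0\le-1$. Then

$$\Big\|\sum_t\lambda^{k,l}_ts_t\Big\|=\frac{k!}{1+k\cdot k!}\,\|(1,\theta_{k,l},0)\|\le\frac3k. \tag{11}$$

So $0_3\in\operatorname{cl}C$. All first coordinates $a_{t,1}$ are non-negative, hence $0_3\in\operatorname{bd}C$. The set $Z^+$ contains the triangle with vertices $(-1,0)$, $(0,1)$, $(1,-1)$, whose barycenter is $0_2$. This proves (9).

By Proposition 1(iv), it remains to show that $\pi\in\Gamma$ if and only if $\xi\in P$.

Assume first that $\xi\in P$. Take $k\notin W$, and $l$ so large that $\theta_{k,l}=\sum_{j\in W,\,j<k}1/j!$. Then

$$0\le k!\,(\theta-\theta_{k,l})\le\sum_{j>k}\frac{k!}{j!}\le\sum_{i\ge1}(k+1)^{-i}=\frac1k.$$

Put $\varepsilon:=3/k$, $\rho:=k^2\cdot k!$ and $x:=\rho z$, so that $\nu(x)\ge\rho$. The pair $(x,\lambda^{k,l})$ satisfies (5) by (10), and (6) by (11). The slacks of the two constraints in the support of $\lambda^{k,l}$ are $-1$ and

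$$k\cdot k!+\rho\,k!\,(\theta-\theta_{k,l})\le\frac{2\rho}k\le\varepsilon\nu(x).$$

Thus the sum in (7) vanishes, and we have a $3/k$-certificate. Since $k$ can be taken arbitrarily large, $\pi\in\Gamma$ by Proposition 4.

Assume now that $\xi\notin P$, and choose $k_0\in\mathbb N$ such that every $k\ge k_0$ belongs to $W$. Let $(x,\lambda)$ be an $\varepsilon$-certificate with $\varepsilon\le1/12$, and put $\nu:=\nu(x)$. We shall bound $\varepsilon$ from below.

Condition (5), applied to $0\le-1$, gives $\nu\ge1/\varepsilon\ge12$. It also gives $g(x)<+\infty$. Letting $l\to\infty$ in (8a), and $k=l\to\infty$ in (8b), we deduce

$$x_2\ge0,\qquad h:=-(x_1+\theta x_2)\ge0.$$

Consequently $\nu-1\le|x_1|+x_2\le3(h+x_2)$.

Consider a constraint (8c) with $k\ge k_0$. Since $k\in W$, we have $\theta-\theta_{k,l}\ge1/k!$, whatever $l$ is. Hence

$$\langle a_t,x\rangle=-k!\,h-k!\,(\theta-\theta_{k,l})\,x_2\le-(h+x_2)\le-\frac{\nu-1}3,$$

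and therefore

$$\langle a_t,x\rangle+\varepsilon\nu\le\frac13-\frac\nu4\le-1. \tag{12}$$

For every $t\in T$ define

$$\widehat b_t:=b_t-[r_t(x)-\varepsilon\nu]_+=\min\{b_t,\ \langle a_t,x\rangle+\varepsilon\nu\}.$$

We claim that

$$\widehat b_t\le-1+k_0\,a_{t,1}\quad\text{for all }t\in T. \tag{13}$$

Recall that $a_{t,1}\ge0$. There are four cases.

- For (8a) and (8b), $b_t=-1$.
- For (8c) with $k\ge k_0$, (13) follows from (12).
- For (8c) with $k<k_0$, $b_t=k\,a_{t,1}\le k_0a_{t,1}-1$, because $a_{t,1}=k!\ge1$.
- For $s_t\in J$, $b_t\le a_{t,1}-1\le k_0a_{t,1}-1$.

Averaging (13) with the weights $\lambda_t$ and using (6) and (7), we obtain

$$-2\varepsilon\le\sum_t\lambda_t\widehat b_t\le-1+k_0\varepsilon.$$

So $\varepsilon\ge1/(k_0+2)$, and $\pi\notin\Gamma$ by Proposition 4. ■

**Proposition 5** *Let $n\ge2$ and let $T$ be countably infinite. There is an admissible family $(\pi_\xi)$, $\xi\in\{0,1\}^{\mathbb N\times\mathbb N}$, whose members satisfy (9) and have the same right-hand sides, such that*

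$$\pi_\xi\in\Pi_{ti}\iff\xi\in P. \tag{14}$$

*Consequently:*

(i) *$\Pi_{ti}$ and $\Gamma$ are complete $F_{\sigma\delta}$ sets;*

(ii) *no set of type $\exists\forall\exists$ agrees with $\Pi_{ti}$ on this family;*

(iii) *$\Pi_{ti}$ is decided by three limits, and it is not decided by two limits, even on this family.*

*If $n\ge3$ and $\varphi:\mathbb R_+\to\mathbb R_+$ is non-decreasing and unbounded, the family can be chosen so that $|b_t|\le\varphi(\|a_t\|)$ for all $t$ and $\xi$.*

**Proof.** For $n=2$, take $c=(1,-1)$ and the system (8), identifying its index set with $T$ by a fixed bijection. Lemma 3 gives (9) and (14).

For $n\ge3$, start from this planar family. Choose $L_t\ge0$ with $\varphi(L_t)\ge|b_t|$, or $L_t=0$ if no $\varphi$ is prescribed. This can be done independently of $\xi$. Let $\widetilde\pi_\xi$ have the variables $(x,y)\in\mathbb R^2\times\mathbb R^{n-2}$, the objective vector $(c,0_{n-2})$, and the constraints

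$$\langle a_t,x\rangle+\langle v,y\rangle\le b_t,\qquad t\in T,\ v\in\mathbb Z^{n-2},\ \|v\|\ge L_t.$$

After a fixed reindexing by $T$, this is an admissible family of inconsistent problems with the required growth.

We have $\widetilde g(x,0)=g(x)$, and $\widetilde g(x,y)=+\infty$ for $y\neq0$. Up to the order of the coordinates, $\widetilde C=C\times\mathbb R^{n-2}$ and $\widetilde H=H\times\mathbb R^{n-2}$. A linear functional that is non-positive on $\widetilde Z^+$ must vanish on the new coordinates, and then it is zero because $0_2\in\operatorname{int}Z^+$. In view of Proposition 1(ii), (9) is preserved.

An $\varepsilon$-certificate $(x,\lambda)$ for $\pi_\xi$ gives one for $\widetilde\pi_\xi$ at $(x,0)$: split each weight $\lambda_t$ equally between two indices $(t,v)$ and $(t,-v)$. Conversely, an $\varepsilon$-certificate for $\widetilde\pi_\xi$ has $y=0$ by (5), and summing its weights over $v$ gives one for $\pi_\xi$. By Propositions 4 and 1(iv), (14) is preserved as well.

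By (9), $\Pi_{ti}$ and $\Gamma$ agree on the family. So (i) follows from (14), Corollary 1 and Proposition 3(i). The preimage of a set of type $\exists\forall\exists$ under $\xi\mapsto\pi_\xi$ is a countable union of $G_\delta$ sets, and hence differs from $P$. This proves (ii). Finally, (iii) follows from (ii), Lemma 1(ii) and Corollary 1. ■

The lower bound needs both a second variable and unbounded right-hand sides, as the next proposition shows. Part (ii) is a direct consequence of [9], included for comparison with the last statement of Proposition 5.

**Proposition 6** *Let $\pi\in\Pi_i\cap\operatorname{bd}\Pi_c$.*

(i) *If $n=1$, then $\pi\in\Gamma$ if and only if $0_2\in\overline{\operatorname{co}}\{s_t:|a_t|\le\eta\}$ for all $\eta>0$.*

(ii) *If $\sup_t|b_t|<+\infty$, then $\pi\in\Gamma$ if and only if $0_{n+1}\in\operatorname{cl}C$.*

*For countably infinite $T$, the set $\Pi_{ti}$ is therefore decided by two limits when $n=1$ and, for every $n$, on the problems with bounded right-hand sides.*

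**Proof.** (i) By Proposition 1(iii), after changing the sign of the variable if necessary, $a_t\ge0$ for all $t$. The condition is then (S3) with $z=-1$, so it is sufficient.

Conversely, let $(x^k,\lambda^k)$ be a $1/k$-certificate for each $k$. Fix $\eta>0$ and put $T':=\{t:a_t>\eta\}$. If $T'=\emptyset$, the conclusion follows from (6), so assume $T'\ne\emptyset$.

A finite cluster point of $(x^k)$ would be feasible by (5), so $|x^k|\to\infty$. Applying (5) to one index of $T'$, we see that $x^k\to-\infty$. For large $k$ we thus have $a_tx^k+\nu(x^k)/k\le0$ for all $t\in T'$, that is, $b_t\le r_t(x^k)-\nu(x^k)/k$. Now (7) and (6) give

$$\sum_{t\in T'}\lambda^k_tb_t\le\frac1k,\qquad0\le\eta\sum_{t\in T'}\lambda^k_t\le\sum_{t\in T'}\lambda_t^ka_t\le\frac1k.$$

By Proposition 1(ii) there is $w\in\operatorname{dom}g$. From $b_t\ge a_tw-g(w)$ we get $\liminf_k\sum_{t\in T'}\lambda_t^kb_t\ge0$. Hence both $\sum_{t\in T'}\lambda^k_t$ and $\sum_{t\in T'}\lambda_t^ks_t$ tend to zero. Deleting these terms in (6) and renormalizing the other weights, we obtain points of $\operatorname{co}\{s_t:t\notin T'\}$ that converge to $0_2$.

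(ii) Necessity follows from (6). For sufficiency, Proposition 1(iii) provides $z\in A^\circ\setminus\{0_n\}$, and (S2) holds for any $M>\sup_t|b_t|$.

Both criteria are of type $\forall\exists$, and $\Gamma\cap\Pi_c=\Pi_c\cap\operatorname{bd}\Pi_c$. The final claim thus follows from Proposition 1(iv) and Lemmas 2 and 1(i). ■

The third quantifier is also unavoidable when the whole system is given by a formula.

**Corollary 2** *There is $d\in\mathbb N$ for which the following decision problem is many-one complete for the level $\Pi^0_3$ of the arithmetical hierarchy: given a polynomial map $t\mapsto s_t$ from $T=\mathbb Z^d$ to $\mathbb Z^3$ with integer coefficients, decide whether (1), with $n=2$ and $c=(1,-1)$, is totally ill-posed.*

**Proof.** Take $T_N=\mathbb Z^d\cap[-N,N]^d$. The conditions on finite subsystems in the proofs of Lemma 2 and Corollary 1 are first-order formulas over the real field, obtained effectively from their indices. They are decidable by Tarski's theorem [14]. By Proposition 1(iv), the decision problem belongs to $\Pi^0_3$.

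For hardness, let $\xi_e(k,l)=1$ if the $e$-th Turing machine halts on input $k$ within $l$ steps, and $\xi_e(k,l)=0$ otherwise. Then $\xi_e\in P$ if and only if the halting set of this machine has infinite complement. This property of $e$ is $\Pi^0_3$-complete [13, Section IV.3].

The set $\{(e,v):v\in S_{\xi_e}\}$ is recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is an integer polynomial $R$ such that $v\in S_{\xi_e}$ if and only if $R(e,v,w)=0$ for some $w\in\mathbb Z^m$. Put $d:=3+m$ and, for $t=(v,w)\in\mathbb Z^3\times\mathbb Z^m$,

$$s_t:=v+R(e,v,w)^2\,(2+\|v\|^2)\,(1,-1,0).$$

The indices with $R=0$ produce exactly $S_{\xi_e}$. For the other indices, the factor multiplying $(1,-1,0)$ is at least $2+|v_1|+|v_2|+|v_3|$, so $s_t\in J$. By Lemma 3, the problem is totally ill-posed if and only if $\xi_e\in P$. ■

**Remark 1** For polynomial data, the conditions in Lemma 2 are Boolean combinations of arithmetical $\Pi^0_2$ conditions. The problem in Corollary 2 therefore remains undecidable even with an oracle that decides those conditions for all such systems.

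## 5 Limits of the sufficient conditions

Throughout this section $T$ is countably infinite. We first show that no list of conditions resembling (S1) and (S2) can be completed to a characterization.

**Corollary 3** *Let $n\ge2$, and let $X_1,X_2,\dots$ be subsets of $\Pi_{ti}$ of type $\exists\forall\exists$. Then some totally ill-posed problem with integer coefficients, satisfying (9), belongs to no $X_j$. The subsets of $\Pi_i\cap\operatorname{bd}\Pi_c$ defined by* (S1) *and by* (S2) *are of this type.*

**Proof.** The union of the $X_j$ is of type $\exists\forall\exists$, so Proposition 5(ii) gives the first claim.

In (S1) and (S2) we may take $M\in\mathbb N$, and in (S2) we may also require $1/M\le\|z\|\le M$. For fixed $M$, the conditions on closed convex hulls are of type $\forall\exists$. By compactness, the existence of $z$ can be checked on each $T_N$ separately, so it is of type $\forall$. Take the union over $M$ and apply Lemma 2. ■

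**Remark 2** The same obstruction applies to convex sets other than $C$, $H$ and $Z^+$. Let $D(\pi)=\operatorname{co}\{p_j(\pi):j\in\mathbb N\}$, in any Euclidean space, where the coordinates of each $p_j$ are finite tests. As in Lemma 2, $0\in\operatorname{cl}D$ is of type $\forall\exists$ and $0\notin\operatorname{int}D$ is of type $\forall$. Hence, for $n\ge2$, no countable disjunction of finite Boolean combinations of such conditions characterizes total ill-posedness.

Condition (S3) is of a different nature, since it asks for a single direction that works for all tolerances. Although it looks simpler than (2), for $n\ge3$ it lies beyond the entire Borel hierarchy. The proof uses the classical coding of trees by continued fractions.

**Proposition 7** *Let $X$ be the set of problems in $\Pi_i\cap\operatorname{bd}\Pi_c$ that satisfy* (S3).

(i) *If $n\le2$, then $X$ is Borel.*

(ii) *If $n\ge3$, then $X$ is complete analytic. It is not decided by any finite number of limits, even on an admissible family of totally ill-posed problems with fixed left-hand sides.*

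**Proof.** Let $B$ be the set of pairs $(\pi,z)$ such that $\pi\in\Pi_i\cap\operatorname{bd}\Pi_c$, $z\in A^\circ$, $\|z\|=1$ and (3) holds. Rational tolerances and rational weights suffice in (3), so $B$ is Borel by Lemma 2. Its projection $X$ is therefore analytic.

(i) Fix $\pi$. Suppose that the section of $B$ over $\pi$ contains a point $z$ with $z+\kappa\mathbb B\subset A^\circ$ for some $\kappa>0$. Then $\kappa\|a_t\|\le|\langle a_t,z\rangle|$ for all $t$, so (3) passes from $z$ to every unit vector. The section is then the set of all unit vectors of $A^\circ$.

Otherwise, the section consists of unit vectors on the boundary of the convex cone $A^\circ$, and for $n\le2$ there are at most two of these. In both cases the section is compact, and Proposition 3(iii) applies.

(ii) Let $n=3$. Put $Q(p,q):=-(p^2,-2pq,q^2)$ and $z(\vartheta):=(1,\vartheta,\vartheta^2)$, so that

$$\langle Q(p,q),z(\vartheta)\rangle=-(p-\vartheta q)^2.$$

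For each non-empty finite sequence $u=(u_1,\dots,u_m)$ in $\mathbb N$, write in lowest terms

$$p_u/q_u:=[0;\,u_1+1,\,u_2+2,\,\dots,\,u_m+m]\in(0,1).$$

We use three facts about continued fractions [10, Chapter X].

- A rational number in $(0,1)$ has exactly two expansions, $[0;d_1,\dots,d_m]$ with $d_m\ge2$, and $[0;d_1,\dots,d_m-1,1]$.
- The convergents of an irrational $\vartheta=[d_0;d_1,d_2,\dots]$ satisfy $q_m|q_m\vartheta-p_m|<1/d_{m+1}$.
- A fraction with $|\vartheta-p/q|<1/(2q^2)$ is a convergent of $\vartheta$.

By the first fact, distinct sequences $u$ give distinct fractions.

Given a tree $\mathcal T$, call $u$ *marked* if $u\in\mathcal T$ or $u$ has length one. Put $b_u:=q_u^5$ for marked $u$, and $b_u:=-1$ otherwise. Let $\pi_{\mathcal T}$ have any fixed objective and the constraints

$$\langle Q(p,q),x\rangle\le-1\quad((p,q)\in\mathbb Z^2),\qquad\langle a_u,x\rangle\le b_u\quad(\text{all }u),$$

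where $a_u:=q_u^2\,Q(p_u,q_u)$. This is an admissible family with fixed left-hand sides. Each member contains $0\le-1$ and is therefore inconsistent. For all $\vartheta\in\mathbb R$ and $\rho\ge0$ we have $z(\vartheta)\in A^\circ$ and $g(\rho z(\vartheta))\le1$.

For marked $u$, let $\lambda^u$ give the weight $1/(1+q_u^5)$ to $u$ and the remaining weight to $0\le-1$. Then

$$\Big\|\sum_t\lambda^u_ts_t\Big\|=\frac{\|a_u\|}{1+q_u^5}\le\frac3{q_u}. \tag{15}$$

At $x=\rho z(p_u/q_u)$ the two slacks are $q_u^5$ and $-1$, independently of $\rho$. So $(x,\lambda^u)$ is a $3/q_u$-certificate for large $\rho$. Sequences of length one give arbitrarily large $q_u$. Hence $\pi_{\mathcal T}\in\Gamma\subset\Pi_{ti}$ for every tree $\mathcal T$.

We claim that $\pi_{\mathcal T}\in X$ if and only if $\mathcal T$ has an infinite branch.

Let $(u_1,u_2,\dots)$ be a branch, and put $\vartheta:=[0;u_1+1,u_2+2,\dots]$. Its initial segment $u$ of length $m$ satisfies

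$$|\langle a_u,z(\vartheta)\rangle|=q_u^2\,(p_u-\vartheta q_u)^2<1/m^2.$$

Since $q_u\to\infty$ as $m\to\infty$, (15) shows that (3) holds for $z(\vartheta)$.

Conversely, let $z\in A^\circ\setminus\{0_3\}$ satisfy (3). We first show that

$$\text{for each }\eta>0,\text{ infinitely many marked }u\text{ satisfy }|\langle a_u,z\rangle|\le\eta. \tag{16}$$

All third coordinates $a_{t,3}$ are non-positive, $a_{u,3}=-q_u^4<0$, and $b_t=-1$ except at marked sequences. If (16) failed for some $\eta$, there would thus be $K>0$ such that $b_t+Ka_{t,3}\le-1$ whenever $|\langle a_t,z\rangle|\le\eta$. This contradicts (3).

Since $z\in A^\circ$, the form $z_1p^2-2z_2pq+z_3q^2$ is non-negative on $\mathbb Z^2$, and hence on $\mathbb R^2$. If $z_1=0$, then $z_2=0$ and $|\langle a_u,z\rangle|=z_3q_u^4\ge z_3>0$, contradicting (16). After scaling, we may therefore assume $z_1=1$. With $\vartheta:=z_2$ we have $z_3\ge\vartheta^2$, and so

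$$|\langle a_u,z\rangle|\ge q_u^2\,(p_u-\vartheta q_u)^2.$$

By (16) with $\eta=1/9$, infinitely many marked $u$ satisfy

$$|\vartheta-p_u/q_u|\le1/(3q_u^2). \tag{17}$$

If $\vartheta$ were rational with denominator $q$, each of these fractions would either equal $\vartheta$ or have $q_u\le q/3$, leaving only finitely many. So $\vartheta=[d_0;d_1,d_2,\dots]$ is irrational, and the fractions in (17) are convergents of $\vartheta$.

If such a $u$ has length $m$, the corresponding convergent has index $m$ or $m+1$, and $d_i=u_i+i$ for $1\le i<m$. The lengths are unbounded, because distinct sequences give distinct convergents. Marked sequences of length at least two belong to $\mathcal T$. Hence $(d_i-i)_{i\ge1}$ is an infinite branch of $\mathcal T$, and the claim is proved.

For $n>3$, pad the vectors $a_t$ with zeros and add the constraints $\pm x_i\le-1$, $i=4,\dots,n$. They force the last $n-3$ coordinates of every $z\in A^\circ$ to vanish, and the argument is otherwise unchanged.

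By Proposition 3(ii), $X$ is complete analytic. Finally, a finite test is a continuous function of $\mathcal T$ on this family, so any finitely iterated limit of finite tests is a Borel function of $\mathcal T$. It cannot be the indicator of the set of trees with an infinite branch. ■

## References

[1] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna, M. Seidel, Computing spectra – On the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[2] M.J. Cánovas, M.A. López, J. Parra, F.J. Toledo, Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems, *Mathematical Programming* **103** (2005) 95–126.

[3] M.J. Cánovas, M.A. López, J. Parra, F.J. Toledo, Ill-posedness with respect to the solvability in linear optimization, *Linear Algebra and its Applications* **416** (2006) 520–540.

[4] M.J. Cánovas, M.A. López, J. Parra, F.J. Toledo, Sufficient conditions for total ill-posedness in linear semi-infinite optimization, *European Journal of Operational Research* **181** (2007) 1126–1136.

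[5] S. Caro, A. Hantoute, Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions, arXiv:2602.12821, 2026.

[6] M.J. Colbrook, On the computation of geometric features of spectra of linear operators on Hilbert spaces, *Foundations of Computational Mathematics* **24** (2024) 723–804.

[7] R. Correa, A. Hantoute, M.A. López, Alternative representations of the normal cone to the domain of supremum functions and subdifferential calculus, *Set-Valued and Variational Analysis* **29** (2021) 683–699.

[8] M.A. Goberna, M.A. López, M.I. Todorov, Stability theory for linear inequality systems, *SIAM Journal on Matrix Analysis and Applications* **17** (1996) 730–743.

[9] A. Hantoute, M.A. López, Characterization of total ill-posedness in linear semi-infinite optimization, *Journal of Computational and Applied Mathematics* **217** (2008) 350–364. Statements are cited with the numbering of the preprint.

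[10] G.H. Hardy, E.M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, 2008.

[11] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[12] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[13] R.I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.
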